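\documentclass{amsart}
\usepackage{amsmath,amssymb,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Typ}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{TV}}
\newcommand{\KL}[2]{D_{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sig}{sig}

\title[Likelihood approximation without normalization]{Neural Likelihood Approximation without Normalization: Maximum Likelihood Rates at Polynomial Cost}
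\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Neural likelihood approximation, Bayesian inverse problems on Hilbert spaces, energy-based models, improper learning}

\begin{document}

\begin{abstract}
Un-normalized potentials are flexible likelihood surrogates for Bayesian inverse problems, and the expected Kullback--Leibler divergence between the true and the surrogate posterior is convex in the potential. We ask whether an accurate surrogate can be learned at polynomial cost. If it has to belong to the model class, the problem is NP-hard, even for a linear Gaussian inverse problem and a one-dimensional convex class containing the truth. Our main result is that the obstruction disappears once the surrogate may leave the class. For a Gaussian prior on a Hilbert space and any Lipschitz simulator with Gaussian measurement noise, we construct a surrogate whose posteriors satisfy the total variation bound of exact maximum likelihood, up to a universal constant and a second-order term. The class may be misspecified, the posteriors may be multimodal, and the constants do not depend on the discretization. No normalizing constant is estimated, and no mixing property is required of any potential other than the true one. Training and evaluation reduce to minimizing logistic and hinge losses over the class, which takes polynomial time when the class is the convex hull of given potentials. The key step is a two-sample test at the query point that removes spurious modes without locating them.
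\end{abstract}

\maketitle

\section{Introduction}
A likelihood surrogate makes Bayesian inversion possible when the forward model is expensive, or is known only through pairs of unknowns and measurements. The most flexible surrogates are un-normalized: an arbitrary function $f(x,y)$, for instance a neural network, serves as the negative log-likelihood. Schneider, Helin and Taghizadeh \cite{SHT} showed that the natural training objective for such a potential is convex in $f$. They also proved that a nested Monte Carlo version of it is consistent for finite-dimensional unknowns. They left open the convergence rate, the number of inner samples and the passage to function spaces.

A more basic question lies behind these: can an un-normalized likelihood be learned at a reasonable cost at all? The objective contains the evidence, and estimating the evidence from prior draws typically takes a sample that is exponentially large in the information carried by the measurement \cite{CD}. Local losses such as score matching avoid this integral. They do not see what the potential does far from the data, however, and a mode located there can carry almost all of the surrogate posterior. We show that this difficulty cannot be overcome within the model class, and that it can be overcome outside the class at essentially no statistical loss.

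\subsection{State of the art}
Normalized neural likelihoods \cite{PSM} are trained by exact maximum likelihood, and their accuracy is studied in \cite{Frazier}. Un-normalized ones have been trained by contrasting with prior draws \cite{Durkan}, by conditional score matching \cite{PD}, and by approximate maximum likelihood for the joint distribution of unknown and measurement \cite{Glaser}. We follow \cite{Glaser} in fitting the joint distribution.

For general classes of un-normalized densities, the finite-sample guarantees known to us are of two kinds. Those of the first kind make assumptions on all members of the class. The bound for score matching in \cite{KHR} uses a log-Sobolev constant that is uniform over the class; under a Poincar\'e inequality for the truth alone, the results there are asymptotic. The analysis of contrastive divergence in \cite{GHG} assumes a restricted spectral gap uniformly in the parameter. Special families, such as polynomial potentials \cite{Pabbaraju}, can be treated through their structure.

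Guarantees of the second kind have a weaker output. Koehler, Lee and Vuong \cite{KLV} need mixing assumptions only on the truth, and they obtain a sampler by starting the learned dynamics at the data. In an inverse problem, a sampler for the joint distribution only reproduces the simulator and does not provide a likelihood. The general reduction of \cite{CKMM} uses scores at all noise levels and estimates the density on a set of large true probability. That does not limit the mass which the estimate places elsewhere.

Hardness results for fitting exponential families are given in \cite{BGS,Pabbaraju}. Closest in spirit to our two theorems is \cite{Hanneke}, where avoiding invalid samples takes exponentially many queries within a class of generative models and polynomially many outside it. There the learner has an oracle that recognizes invalid points. Here such a test has to be built from the data.

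\subsection{The problem setting}
Let $\mu=\N(0,\Sigma)$ be a non-degenerate Gaussian prior on a separable Hilbert space $H$, and let $(\sigma_k^2,e_k)$ be the eigenpairs of $\Sigma$. We write $z=(x,y)\in H\times\R^m$ and $\nu(dz)=\mu(dx)\,dy$. The joint distribution of the unknown and the measurement is $\lambda=e^{-L}\nu$, where the real-valued potential $L$ is unknown. Its marginals are $\mu$ and $\pi$, and $\mu^y$ is the posterior. A potential $f$ with values in $[0,\infty]$ defines
\[
 Z_f(y)=\E^\mu e^{-f(\cdot,y)},\qquad \mu_f^y=\frac{e^{-f(\cdot,y)}}{Z_f(y)}\,\mu,\qquad \lambda_f=\frac{e^{-f}\nu}{\int e^{-f}d\nu}.
\]
We set $\mu^y_f=\mu$ if $Z_f(y)=0$, and $\KL{\lambda}{\lambda_f}=\infty$ if $\lambda_f$ is undefined. The convex objective of \cite{SHT} is
\begin{equation}\label{eq:Phi}
 \Phi(f)=\E^\lambda f+\E^\pi\log Z_f,\qquad \Phi(f)-\Phi(L)=\E^\pi\KL{\mu^y}{\mu^y_f}.
\end{equation}
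Given a class $\F$ of potentials and independent samples from $\lambda$, we want a potential $\hat f$ that can be evaluated at any point and for which $\E^\pi\TV(\mu^y,\mu^y_{\hat f})$ is small.

The symbols $\EE$ and $\PP$ refer to the training data and the randomness of the method, and $C$ is a universal constant that may change from line to line. For a measure $\rho$ and a Markov kernel $K$ we write $\rho\otimes K=\rho(dz)K(z,dz')$, with second marginal $\rho K$. With $h^2(\rho,\rho')=\int(\sqrt{d\rho}-\sqrt{d\rho'})^2$, probability measures satisfy
\begin{equation}\label{eq:hell}
 \TV\le h,\qquad h^2\le\min(2\TV,D_{KL}),\qquad \E^{\rho'}g\le2\E^\rho g+2h^2(\rho,\rho')\quad(0\le g\le1).
\end{equation}

\subsection{Our contribution}
Our results are the following.
\begin{itemize}
\item In Theorem~\ref{thm:main} we construct, from $3N$ samples, a potential $\hat f$ with
\[
 \EE\,\E^\pi\TV(\mu^y,\mu^y_{\hat f})\le C\eps_N+O(\eps_N^2\log N),\qquad \eps_N^2=\inf_{f\in\F}\KL{\lambda}{\lambda_f}+\frac{1+\Hh_N}{N},
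\]
where $\Hh_N$ is a metric entropy of $\F$. The first term is the classical bound for exact maximum likelihood \cite{Zhang}. For Lipschitz simulators, the factor in the second term is polynomial in $m$, the inverse noise level and the other scales of the problem. The space $H$ may be infinite-dimensional.
\item The method uses $O(N^2\log N)$ prior draws, up to a polynomial factor of the same kind, and otherwise only minimizes convex losses over $\F$. For the convex hull of given potentials it runs in polynomial time (Corollary~\ref{cor:poly}).
\item In Theorem~\ref{thm:hard} we show that no method that returns a member of $\F$ can do the same. In particular, minimizing \eqref{eq:Phi} to within $1/2$ is NP-hard under the assumptions of \cite{SHT}.
\end{itemize}
The case $H=\{0\}$ is density estimation with energy-based models. To our knowledge, Theorem~\ref{thm:main} is new there too: for general classes it gives an evaluable un-normalized density that is accurate in total variation, assuming isoperimetry of the true distribution only.

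Two observations drive the proof. First, the joint distribution of a Lipschitz inverse problem satisfies a log-Sobolev inequality, however multimodal its posteriors are. Local comparisons therefore determine $L$ on a set of large probability. Second, the remaining points can be tested. We run the learned dynamics from the query point, and reject the point if the class can tell the endpoints from the data. By reversibility, the mass that survives the test is dominated by a probability measure close to $\lambda$ (Lemma~\ref{lem:dom}).

Section~\ref{s:main} contains the construction and the main theorem, which is proved in Section~\ref{s:rates} from three propositions. Section~\ref{s:hard} treats hardness and Section~\ref{s:concl} concludes. The remaining proofs are in the appendices.

\section{The tested likelihood approximation and main properties}\label{s:main}

\subsection{Assumptions}
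For a step size $s\in(0,1]$, let $Q(z,\cdot)$ be the law of
\[
 \Big(\frac{x+s\xi}{\sqrt{1+s^2}},\ y+s\zeta\Big),\qquad(\xi,\zeta)\sim\mu\otimes\N(0,I_m).
\]
This is a preconditioned Crank--Nicolson (pCN) proposal in $x$ and a random walk proposal in $y$. It is reversible for $\nu$.

\begin{assumption}\label{ass:joint}
The joint distribution has the following properties.
\begin{itemize}
\item[(A1)] For every finite $n\le\dim H$, the law of $(\langle x,e_1\rangle/\sigma_1,\dots,\langle x,e_n\rangle/\sigma_n,y)$ under $\lambda$ satisfies the log-Sobolev inequality $\operatorname{Ent}(g^2)\le2C_{LS}\,\E\|\nabla g\|^2$, with $C_{LS}$ independent of $n$.
\item[(A2)] If $z\sim\lambda$ and $z'\sim Q^2(z,\cdot)$, then $\E\,e^{L(z')-L(z)}\le2$.
\end{itemize}
We put $\tau=1+C_{LS}/s^2$.
\end{assumption}

Let $W(z)=1+\|z\|^2$, $\|f\|_W=\sup|f|/W$ and $R=m+\|W\|_{L^2(\lambda)}$. By (A1), $y$ is sub-Gaussian, so $R$ is finite.

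\begin{assumption}\label{ass:class}
The class $\F$ consists of measurable functions and is totally bounded in $\|\cdot\|_W$. There is $B\ge1$ such that $0\le f\le BW$ for all $f\in\F$.
\end{assumption}

The next two examples are verified in Appendix~\ref{app:aux}.

\begin{example}[Lipschitz simulators]\label{ex:sim}
Let $y=A(x,\omega)+\delta\zeta$, where $\delta>0$ and $\omega,\zeta$ are independent standard Gaussian vectors, independent of $x$. The latent variable $\omega$ may have any dimension. If $A$ is $\Lambda$-Lipschitz in $(x,\omega)$, then Assumption~\ref{ass:joint} holds with
\[
 C_{LS}=1+\delta^2+\Lambda^2\max(1,\|\Sigma\|),\qquad s^2=\min\Big(1,\frac{\delta^2}{16(m+\Lambda^2\tr\Sigma)}\Big).
\]
This covers the Lipschitz forward maps with Gaussian noise considered in \cite{SHT}. Through $\omega$ it also covers non-Gaussian and $x$-dependent noise whose likelihood has no closed form.
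\end{example}

\begin{example}[Energy-based models]\label{ex:ebm}
Let $H=\{0\}$ and let $\lambda$ satisfy a log-Sobolev inequality. If $\nabla^2L\preceq\beta I$, then Assumption~\ref{ass:joint} holds with $s^2=\min(1,1/(8\beta m))$.
\end{example}

\subsection{Construction of the surrogate}
For a tuple $\mathbf z=(z_0,\dots,z_k)$ and a real-valued $f$, let
\[
 p_f(j\mid\mathbf z)=e^{-f(z_j)}\Big/\sum_{l=0}^ke^{-f(z_l)}.
\]
A \emph{cloud} around $z$ is a tuple $(z_0,\dots,z_N)$ obtained by setting $z_0=z$, drawing $w\sim Q(z,\cdot)$, and drawing $z_1,\dots,z_N$ independently from $Q(w,\cdot)$. The kernel $K_f$ draws a cloud around the current point and moves to $z_j$ with probability $p_f(j\mid\mathbf z)$. If $z_0$ is distributed according to $\nu$, then the cloud is distributed according to the permutation invariant measure
\begin{equation}\label{eq:cloud}
 \int Q(w,\cdot)^{\otimes(N+1)}\,\nu(dw).
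\end{equation}
Since $e^{-f(z_0)}p_f(j\mid\mathbf z)$ is unchanged when $z_0$ and $z_j$ are exchanged, $K_f$ is reversible for $e^{-f}\nu$, whether or not this measure is finite.

\begin{definition}\label{def:method}
Fix integers $N\ge2$ and $T\ge3\tau\log N$. Split $3N$ independent samples from $\lambda$ into batches $(z_i^{(1)})$, $(z_i^{(2)})$, $(z_i^{(3)})$ of size $N$.

\textbf{Step 1: Local fit.} Draw a cloud $(z_{i,0},\dots,z_{i,N})$ around each $z_i^{(1)}$. Let $f_1$ minimize
\begin{equation}\label{eq:loss1}
 \frac1N\sum_{i=1}^N\Big[f(z_i^{(1)})+\log\sum_{j=0}^Ne^{-f(z_{i,j})}\Big]
\end{equation}
over $\F$ to within $1/N$, and put $P=K_{f_1}^T$.

\textbf{Step 2: Refinement.} Draw $z_i'\sim P(z_i^{(2)},\cdot)$. Let $f_2$ minimize
\begin{equation}\label{eq:loss2}
 \frac1N\sum_{i=1}^N\log\Big(1+e^{(f-f_1)(z_i^{(2)})-(f-f_1)(z_i')}\Big)
\end{equation}
over $\F$ to within $1/N$. Let $c_0$ be a median of $f_2-f_1$ on the third batch, and put $f_3=\max(f_2,f_1+c_0-4)$.

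\textbf{Step 3: Test.} Draw and store the random variables needed for $N$ independent runs of $P$. Given a query point $z$, use them to produce $X_1,\dots,X_N\sim P(z,\cdot)$. Compute, to within $1/10$,
\begin{equation}\label{eq:loss3}
 S(z)=\inf\Big\{\frac1N\sum_{i=1}^N(1-g(X_i))_++\frac1N\sum_{i=1}^Ng(z_i^{(3)})_+\ :\ g=f-f_1-c,\ f\in\F,\ c\in\R\Big\}.
\end{equation}
Let $\Omega$ be the set of $z$ for which the computed value is at least $1/2$. The \emph{tested potential} is $\hat f=f_3$ on $\Omega$ and $\hat f=+\infty$ elsewhere.
\end{definition}

All choices are taken to be measurable. Because the random variables in Step~3 are stored, $\hat f$ is a fixed function after training and can be passed to any posterior sampler.

The two fitting losses have known origins. The loss \eqref{eq:loss1} is a localized form of \eqref{eq:Phi}. It belongs to the family of conditional and ranking noise-contrastive losses \cite{CG,MC} and is close to recovery likelihood and energy discrepancy \cite{Gao,Schroeder}. The kernel $K_f$ is of multiproposal pCN type \cite{GH}, and \eqref{eq:loss2} is the time-reversal loss of \cite{YM}. The new step is the test. Reversible chains started at the point under examination have been used before for significance tests \cite{BC} and, with annealing, for conservative likelihood estimates \cite{Burda}.

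\subsection{Main properties}
Let $\eta=1/(RT^2N^2)$, let $\F_\eta\subset\F$ be a smallest $\eta$-net in $\|\cdot\|_W$, and put
\[
 \Hh_N=\log|\F_\eta|,\qquad\eps_N^2=\inf_{f\in\F}\KL{\lambda}{\lambda_f}+\frac{1+\Hh_N}N .
\]
The net appears only in the analysis.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:joint} and~\ref{ass:class}, the tested potential satisfies
\[
 \EE\,\E^\pi\TV(\mu^y,\mu^y_{\hat f})\le C\eps_N+CB^2R^2T\,\eps_N^2
\]
with a universal constant $C$. The same bound holds for $\EE\,\TV(\lambda,\lambda_{\hat f})$, where the distance is counted as $1$ if $\lambda_{\hat f}$ is undefined.
\end{theorem}

\begin{corollary}\label{cor:poly}
Suppose in addition that $\F$ is the convex hull of $d$ given potentials and contains $L$ up to an additive constant. Take $T=\lceil3\tau\log N\rceil$. Then expected error $\alpha\in(0,1)$ is reached with
\[
 N=\tilde O\Big(\frac d{\alpha^2}+\frac{B^2R^2\tau\,d}{\alpha}\Big),
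\]
where $\tilde O$ hides logarithmic factors. Training, and each evaluation of $\hat f$, use $O(N^2T)$ steps of $Q$ and evaluations of the $d$ potentials. The remaining arithmetic is polynomial in $d$, $N$, $T$ and the logarithm of the largest potential value encountered.
\end{corollary}

\begin{proof}
The class lies in a ball of radius $B$ in a normed space of dimension at most $d$, so $\Hh_N\le d\log(1+2B/\eta)$. This gives the sample size. The losses \eqref{eq:loss1}--\eqref{eq:loss3} are convex in the $d$ weights and in $c$. If all potential values encountered are at most $M$, the losses are $O(1+M)$-Lipschitz for the $\ell^1$ norm, and $c$ can be restricted to $|c|\le1+M$. The ellipsoid method then reaches the required tolerances in the stated time.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} does not require $\F$ to be convex. For networks with $d$ bounded weights and a parametrization that is $\Lambda'$-Lipschitz into $\|\cdot\|_W$, one has $\Hh_N=O(d\log(2+\Lambda'/\eta))$. The only computational hypothesis is then that the three classification losses can be minimized. If classes with $d$ parameters have approximation error $O(d^{-2r})$ in Kullback--Leibler divergence, with $B$ fixed and $\Lambda'$ polynomial in $d$, the rate is $N^{-r/(2r+1)}$ up to logarithms.
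\end{remark}

\begin{remark}
In general the leading term can be improved by at most a logarithmic factor. Take $x\sim\N(0,I_d)$ and $y=\langle\theta,x\rangle+\zeta$ with $\|\theta\|=1$. Then $\pi=\N(0,2)$ and $\mu^y=\N(y\theta/2,I-\theta\theta^\top/2)$. Projecting on $\theta-\theta'$ shows that the posteriors for $\theta$ and $\theta'$ have mean distance at least a constant times $\|\theta-\theta'\|$, while the joint laws have divergence $\|\theta-\theta'\|^2/2$. The standard Fano argument gives a minimax error of order at least $\sqrt{d/N}$ for $N\ge d\ge2$.
\end{remark}

The next lemma explains the test. It makes no assumption on the quality of $f_1$. Let $a(z)$ be the probability that $z\in\Omega$, taken over the stored variables of Step~3 only.

\begin{lemma}[Domination]\label{lem:dom}
Let $\nu_1$ be a positive multiple of $e^{-f_1}\nu$. Suppose that $g=f-f_1-c$, with $f\in\F$ and $c\in\R$, satisfies $\frac1N\sum_ig(z_i^{(3)})_+\le1/5$. Then, for every measurable set $E$,
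\[
 \int_Ea\,d\nu_1\le5\int P(z,E)\,e^{-g(z)}\,\nu_1(dz).
\]
\end{lemma}

\begin{proof}
If $z\in\Omega$, then $S(z)\ge2/5$ and hence $\frac1N\sum_i(1-g(X_i))_+\ge1/5$. Since $(1-t)_+\le e^{-t}$, Markov's inequality gives $a\le5Pe^{-g}$. As $P$ is reversible for $\nu_1$, we have $\int_EPe^{-g}\,d\nu_1=\int e^{-g}P\one_E\,d\nu_1$.
\end{proof}

The measure $e^{-g}\nu_1$ is proportional to $e^{-f}\nu$, so the fitted potential has cancelled from the density on the right. The mere presence of a good potential $f$ in the class thus bounds the accepted mass of $e^{-f_1}\nu$, however large the spurious modes of $f_1$ are.

\section{Convergence rates}\label{s:rates}
In this section and in the appendices on the estimator, Assumptions~\ref{ass:joint} and~\ref{ass:class} are in force and $\eps=\eps_N$. Total variation is at most one, so we may assume $\eps\le1/15$. Then $N\ge225$ and $\Hh_N\le N/225$. We also have $1/N\le\eps^2$. Fix $f_*\in\F$ with $\KL{\lambda}{\lambda_{f_*}}\le\eps^2$, and let $u_*=\log(d\lambda/d\lambda_{f_*})$, which is $f_*-L$ plus a constant.

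We compare $P$ with an ideal chain. If $z\sim\lambda$ and $w\sim Q(z,\cdot)$, then by reversibility of $Q$ the conditional law of $z$ given $w$ is
\[
 \lambda^w=r_w\,Q(w,\cdot),\qquad r_w=e^{-L}/Qe^{-L}(w).
\]
Let $G$ be the Gibbs kernel that draws $w\sim Q(z,\cdot)$ and then $z'\sim\lambda^w$. It is reversible for $\lambda$. Put
\[
 \Pi=\lambda\otimes G^T,\qquad\widehat\Pi=\lambda\otimes P,\qquad\Delta=h^2(\Pi,\widehat\Pi)+\eps^2.
\]
Choose constants $c_1,c_2$ such that $u=f_1-L-c_1$ and $v=f_2-L-c_2$ have median zero under $\lambda$, and let $\gamma=\E^\lambda\min(1,|v|)$.

The following three statements are proved in Appendix~\ref{app:data}. They say that the fitted potentials are accurate at typical points, that typical points pass the test, and that Lemma~\ref{lem:dom} applies to $f_*$.

\begin{proposition}\label{prop:fit}
We have $\EE\Delta\le CT\eps^2$, $\lambda(|u|>1)\le70\Delta$ and $\EE\gamma\le C(\eps+T\eps^2)$.
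\end{proposition}

\begin{proposition}\label{prop:pass}
We have $\EE\,\lambda(\Omega^c)\le CT\eps^2$.
\end{proposition}

\begin{proposition}\label{prop:witness}
Let $g_*=u_*-u-2$, which has the form $f_*-f_1-c$. The event $\mathcal E_1=\{\frac1N\sum_ig_*(z_i^{(3)})_+\le1/5\}$ satisfies $\PP(\mathcal E_1^c)\le CB^2R^2T\eps^2$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Typ=\{|u|\le1,\ |v|\le1\}$, so that $\lambda(\Typ^c)\le70\Delta+\gamma$. On $\Typ$ we have $|f_2-f_1-(c_2-c_1)|\le2$. Hence the event $\mathcal E_2=\{|c_0-(c_2-c_1)|\le2\}$ can fail only if at least half of the third batch lies outside $\Typ$. This batch is independent of $\Typ$, so $\PP(\mathcal E_2^c)\le2\EE\lambda(\Typ^c)$. On $\mathcal E_2$, the function
\[
 v_3=f_3-L-c_2=\max(v,\ u+c_0+c_1-c_2-4)
\]
equals $v$ on $\Typ$ and satisfies $v_3\ge u-6$ everywhere.

Put $\varrho=\one_\Omega e^{-v_3}$, a constant multiple of $e^{L-\hat f}$. Reweighting a probability measure $\rho$ by $\varrho$ and normalizing changes it in total variation by at most
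\[
 \tfrac12\big(\E^\rho|\varrho-1|+|\E^\rho\varrho-1|\big)\le\E^\rho|\varrho-1|.
\]
If normalization is impossible, the right-hand side is at least one. Taking $\rho=\mu^y$ and $\rho=\lambda$, we see that both errors in the theorem are at most $\min(1,\E^\lambda|\varrho-1|)$.

Let $\nu_1=e^{-u}\lambda$. We split the space into $\Omega\cap\Typ$, $\Omega^c$ and $\Omega\setminus\Typ$, and find that on $\mathcal E_2$
\[
 \E^\lambda|\varrho-1|\le2\gamma+\lambda(\Omega^c)+\lambda(\Typ^c)+e^6\nu_1(\Omega\setminus\Typ).
\]
The events $\mathcal E_1,\mathcal E_2$ and the set $\Typ$ do not depend on the stored variables of Step~3. Averaging $\nu_1(\Omega\setminus\Typ)$ over these variables gives $\int_{\Typ^c}a\,d\nu_1$. Since $e^{-g_*}\nu_1=e^2\lambda_{f_*}$, Lemma~\ref{lem:dom} and \eqref{eq:hell} show that on $\mathcal E_1$
\[
 \int_{\Typ^c}a\,d\nu_1\le5e^2(\lambda_{f_*}P)(\Typ^c)\le5e^2\big(\eps+(\lambda P)(\Typ^c)\big)\le5e^2\big(\eps+2\lambda(\Typ^c)+2\Delta\big).
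\]
In the last step we used that $\lambda$ and $\lambda P$ are the second marginals of $\Pi$ and $\widehat\Pi$. We bound the error by one outside $\mathcal E_1\cap\mathcal E_2$, take expectations and insert the three propositions.
\end{proof}

\section{Hardness of the convex objective}\label{s:hard}
We now show that it is necessary to leave the class. Let $m=2500k$, $H=\R^m$, $\mu=\N(0,I)$ and $y=x+\zeta$ with $\zeta\sim\N(0,I)$. Up to a constant, the true potential is $L_0=\frac12\|y-x\|^2$.

Fix a $C^1$ piecewise cubic function $\chi:\R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. For a formula $\varphi$ in conjunctive normal form on $k$ Boolean variables, define
\[
 \chi_\varphi(x)=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals}}\big(1-\chi(\pm x_i)\big)\Big),\qquad U(z)=\frac12\sum_{i>k}(y_i-x_i)^2,
\]
with the minus sign for negated variables. If $\varphi$ is unsatisfiable, then $\chi_\varphi=0$. If $b\in\{\pm1\}^k$ satisfies $\varphi$, then $\chi_\varphi=1$ whenever $b_ix_i\ge1$ for all $i\le k$. For two formulas of which exactly one is satisfiable, consider the segment
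\begin{equation}\label{eq:segment}
 \F=\{f_\theta:0\le\theta\le1\},\qquad f_\theta=L_0-\tfrac12\big((1-\theta)\chi_{\varphi_0}+\theta\chi_{\varphi_1}\big)U .
\end{equation}
It contains $L_0$ as an endpoint. Its members are $C^1$, satisfy $L_0/2\le f_\theta\le L_0$, and have gradients of at most quadratic growth, so the assumptions of \cite{SHT} hold. Corollary~\ref{cor:poly} applies with $d=2$, $B=1$ and $R,\tau=O(m)$. The tested potential therefore reaches any fixed accuracy in polynomial time.

Call $\theta$ \emph{accurate} if $\E^\pi\TV(\mu^y,\mu^y_{f_\theta})\le1/2$. By Pinsker's inequality, every $\theta$ with $\Phi(f_\theta)\le\min_\F\Phi+1/2$ is accurate.

\begin{theorem}\label{thm:hard}
The following hold for randomized algorithms, even if they know $\lambda$ exactly.
\begin{itemize}
\item[(a)] Let $k$ be sufficiently large. If an algorithm accesses $\F$ through at most $q$ evaluations of $(\theta,z)\mapsto f_\theta(z)$ and its gradient, then on some class \eqref{eq:segment} it returns an accurate $\theta$ with probability at most $\frac12+q2^{-k}$.
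\item[(b)] Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm that is given $\varphi_0$ and $\varphi_1$ returns an accurate $\theta$ with probability at least $2/3$, for all classes \eqref{eq:segment}, in time polynomial in $k$ and the length of the formulas.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: A hidden mode dominates.} Let $\varphi$ be satisfiable, $\kappa\in[1/4,1/2]$ and $f=L_0-\kappa\chi_\varphi U$. Put $n=m-k$ and $E=\{U\le0.51n\}$. Under $\lambda$, the variable $2U$ is chi-squared with $n$ degrees of freedom, so $\lambda(E)\to1$ as $k\to\infty$. We have $\pi=\N(0,2I)$ and $\mu^y=\N(y/2,I/2)$. With $\pi$-probability tending to one,
\[
 \sum_{i\le k}y_i^2\le4k\qquad\text{and}\qquad\sum_{i>k}y_i^2\ge1.96n.
\]
Fix such a $y$. For either sign, $\mu^y(\pm x_i\in[1,2])\ge\frac12e^{-(2+|y_i|/2)^2}\ge e^{-9-y_i^2/2}$. Therefore $\mu^y(\chi_\varphi=1)\ge e^{-11k}$. A Gaussian integral gives
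\[
 \log\E^{\mu^y}e^{\kappa U}=-\frac n2\log\Big(1-\frac\kappa2\Big)+\frac{\kappa\sum_{i>k}y_i^2}{8-4\kappa}\ge\frac{\kappa n}4+\frac{1.96\,\kappa n}7=0.53\,\kappa n.
\]
As $\chi_\varphi$ and $U$ are independent under $\mu^y$, the section $E_y$ of $E$ satisfies
\[
 \mu_f^y(E_y)\le\frac{e^{0.51\kappa n}}{e^{-11k}e^{0.53\kappa n}}\le e^{11k-n/200}\le e^{-k}.
\]
Thus $\E^\pi\TV(\mu^y,\mu_f^y)\to1$, uniformly in $\varphi$ and $\kappa$. For large $k$, an accurate $\theta$ must give weight less than $1/2$ to the satisfiable formula, and so identifies it.

\textbf{Step 2: Proof of (a).} Choose $j\in\{0,1\}$ and $b\in\{\pm1\}^k$ independently and uniformly. Let $\varphi_j$ be the conjunction of the $k$ literals given by $b$, and let $\varphi_{1-j}$ be unsatisfiable. Every $f_\theta$ equals $L_0$ outside the closed set $\{b_ix_i\ge1/2\text{ for all }i\le k\}$, and these sets are disjoint for different $b$. Run the algorithm with all queries answered by $L_0$. This run is independent of $(j,b)$, so it identifies $j$ with probability at most $1/2$. It differs from the true run with probability at most $q2^{-k}$.

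\textbf{Step 3: Proof of (b).} We use the self-reduction argument of \cite{Selman}. Given a formula, apply the algorithm, with its time bound enforced, to the two restrictions obtained by fixing one variable. Repeat, and keep the restriction that is declared satisfiable most often. If exactly one restriction is satisfiable, it is kept with high probability. If both are, either choice will do. After $k$ rounds we have an assignment, which we verify. This places satisfiability in $\mathsf{RP}$.
\end{proof}

\section{Conclusions}\label{s:concl}
Convexity of the posterior divergence does not make its minimization tractable, because a class can hide modes that no efficient method finds. The likelihood can be learned nevertheless. Isoperimetry of the joint distribution lets local fitting recover the potential at typical points, and a test based on reversibility removes the excess mass elsewhere. The resulting posteriors converge at the maximum likelihood rate on Hilbert spaces, and convexity of the class is what makes the fits and the test computable.

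The result has limitations. An evaluation of $\hat f$ has polynomial cost but is far more expensive than one pass through a network, and we have not tested the method numerically. The approximation error is measured on the joint distribution, so the class must also represent the part of $L$ that depends on $y$ alone. We make no claim about the cost of sampling a multimodal posterior once its likelihood is known. Extending the theorem to forward maps that are only locally Lipschitz remains open.

\appendix
\section{Auxiliary results}\label{app:aux}

\begin{proof}[Verification of Examples~\ref{ex:sim} and~\ref{ex:ebm}]
A non-negative quadratic form $V$ of a centred Gaussian vector with $\E V\le1/4$ satisfies $\E e^V\le(1-2\E V)^{-1/2}<2$, as one sees by diagonalizing it.

In Example~\ref{ex:sim}, write $x=\sum_k\sigma_k\xi_ke_k$ with independent standard Gaussian $\xi_k$. The map $((\xi_k),\omega,\zeta)\mapsto(\xi_1,\dots,\xi_n,y)$ has squared Lipschitz constant at most the stated $C_{LS}$. So (A1) follows from the Gaussian log-Sobolev inequality, first for a truncated series and then by weak convergence. For (A2), let $p(y\mid x)=e^{-L(x,y)}$, and condition on $x$, $x'$ and $b=y'-y$. The density $p(\cdot\mid x)$ is a mixture of Gaussians, and $(p,q)\mapsto p^2/q$ is jointly convex. Hence the conditional expectation of $e^{L(z')-L(z)}$ is
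\[
 \int\frac{p(y\mid x)^2}{p(y+b\mid x')}\,dy\le\E^\omega e^{\|A(x,\omega)-A(x',\omega)+b\|^2/\delta^2}\le e^V,\qquad V=\frac{2\Lambda^2\|x-x'\|^2+2\|b\|^2}{\delta^2}.
\]
Here $\E\|x-x'\|^2\le2s^2\tr\Sigma$ and $\E\|b\|^2=2s^2m$, so $\E V\le1/4$.

In Example~\ref{ex:ebm}, we have $L(z+b)-L(z)\le L(z)-L(z-b)+\beta\|b\|^2$, and $\E^\lambda e^{L(z)-L(z-b)}=1$ for each $b$. It remains to take $V=\beta\|b\|^2$.
\end{proof}

We use the following form of \cite[Theorem 1.6]{KO}; see also \cite{CCSW}. If a probability measure $\rho_0$ on a Euclidean space satisfies the inequality in (A1), then every probability measure $\rho$ satisfies
\begin{equation}\label{eq:sdpi}
 \KL{\rho*\N(0,s^2I)}{\rho_0*\N(0,s^2I)}\le(1+s^2/C_{LS})^{-1}\KL{\rho}{\rho_0}.
\end{equation}
The factor on the right equals $1-1/\tau$. In infinite dimensions a chain started at a point need not converge in total variation. The next lemma is the substitute that we need.

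\begin{lemma}\label{lem:mix}
For measurable functions $g_1,\dots,g_J$ with values in $[0,1]$,
\[
 \E^\lambda\max_{j\le J}|G^Tg_j-\E^\lambda g_j|\le\big(N^{-3}\log(2J)\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
On the coordinates in (A1), the kernel $Q$ adds $\N(0,s^2I)$ noise and applies an invertible scaling. By \eqref{eq:sdpi} and data processing, the projections of $\rho Q$ and $\lambda Q$ on these coordinates have divergence at most $(1-1/\tau)\KL\rho\lambda$. As $n$ grows, this divergence increases to $\KL{\rho Q}{\lambda Q}$. Data processing for the second half of $G$, followed by iteration, gives
\[
 \KL{\rho G^T}{\lambda}\le e^{-T/\tau}\KL\rho\lambda\le N^{-3}\KL\rho\lambda .
\]
Partition the space into at most $2J$ sets $E_l$, according to the maximizing index and the sign of the difference, and let $\lambda_l=\lambda(\cdot\mid E_l)$. By Pinsker's inequality, the quantity to be bounded is at most
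\[
 \sum_l\lambda(E_l)\,\TV(\lambda_lG^T,\lambda)\le\sum_l\lambda(E_l)\Big(N^{-3}\log\frac1{\lambda(E_l)}\Big)^{1/2}.
\]
Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $g$ have median zero under $\lambda$, and let $\psi:[0,\infty)\to[0,1]$ be non-decreasing with $\psi(0)=0$. Then $\E^\lambda\psi(|g|)\le2\E^\Pi\psi(|g(z)-g(z')|)+2/N$.
\end{lemma}

\begin{proof}
The sets $E_-=\{g\le0\}$ and $E_+=\{g\ge0\}$ have measure at least $1/2$, and
\[
 \psi(|g(z)-g(z')|)\ge\psi(|g(z)|)\big(\one_{g(z)>0}\one_{E_-}(z')+\one_{g(z)<0}\one_{E_+}(z')\big).
\]
By Lemma~\ref{lem:mix} for the two functions $\one_{E_\pm}$, the $\Pi$-integral of the right-hand side is at least $\frac12\E^\lambda\psi(|g|)-1/N$.
\end{proof}

\begin{lemma}\label{lem:cloud}
We have $h^2(\lambda\otimes G,\lambda\otimes K_L)\le8/N$.
\end{lemma}

\begin{proof}
Condition on $z$ and $w$. The weights $r_w(z_j)$, $j\ge1$, have mean one. By Jensen's inequality, the law of the point selected by $K_L$ dominates
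\[
 \E\Big[\frac{N}{r_w(z)+r_w(z')+\sum_{j=2}^Nr_w(z_j)}\Big]\lambda^w(dz')\ge\frac{N}{N+r_w(z)+r_w(z')}\,\lambda^w(dz').
\]
Its total variation distance from $\lambda^w$ is therefore at most $(r_w(z)+\E^{\lambda^w}r_w)/N$. Since $z\sim\lambda^w$ given $w$, the average of this bound is $2\E\,r_w(z)/N$. Jensen's inequality also gives $r_w(z)\le e^{-L(z)}Qe^L(w)$, so $\E\,r_w(z)\le2$ by (A2). Now use \eqref{eq:hell}.
\end{proof}

The following subadditivity is known \cite{Jayram,FHQR}. We include a short proof.

\begin{lemma}\label{lem:chain}
Every Markov kernel $K$ satisfies $h^2(\lambda\otimes G^T,\lambda\otimes K^T)\le9T\,h^2(\lambda\otimes G,\lambda\otimes K)$.
\end{lemma}

\begin{proof}
Let $h_z=h(G(z,\cdot),K(z,\cdot))$, and let $V(z,\cdot)^2$, with $V\ge0$, be the density of the absolutely continuous part of $K(z,\cdot)$ with respect to $G(z,\cdot)$. Under $G(z,\cdot)$ we have $\E(1-V)=h_z^2/2$ and $\E(1-V)^2\le h_z^2$. Along a stationary $G$-chain $(z_t)$, put $Y_t=\prod_{l=1}^tV(z_{l-1},z_l)$. The squared Hellinger distance between the two path laws is at most $2\E(1-Y_T)$. For $Y,V\ge0$,
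\[
 \frac1{1+YV}=\frac1{1+Y}+\frac{Y(1-V)}{(1+Y)^2}+\frac{Y^2(1-V)^2}{(1+Y)^2(1+YV)}.
\]
Hence each step increases $\E(1+Y_t)^{-1}$ by at most $(\frac18+1)\E^\lambda h_z^2$, starting from $1/2$. Since $1-Y\le4((1+Y)^{-1}-\frac12)$, we get $2\E(1-Y_T)\le9T\,\E^\lambda h_z^2$. Projecting the paths on their endpoints proves the claim.
\end{proof}

\section{Proofs for the data-driven estimates}\label{app:data}
Both fitting steps are conditional maximum likelihood problems. We treat them together, using the exponential moment method of \cite{Zhang}.

\begin{lemma}\label{lem:mle}
Fix a real-valued function $f_0$ and write $q_f=p_{f-f_0}$. Let $\mathbf z=(z_0,\dots,z_k)$ have law $e^{-(L-f_0)(z_0)}\varsigma(d\mathbf z)$, where $\varsigma$ is permutation invariant. Suppose that $z_0\sim\lambda$ and $\eta\,\E\max_jW(z_j)\le9/N$. Let $\tilde f$ minimize $-\frac1N\sum_i\log q_f(0\mid\mathbf z_i)$ over $\F$ to within $1/N$, for $N$ independent copies $\mathbf z_i$ of $\mathbf z$. Then
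\[
 \EE D(\tilde f)\le C\eps^2,\qquad\text{where }D(f)=\E\,h^2\big(q_f(\cdot\mid\mathbf z),q_L(\cdot\mid\mathbf z)\big).
\]
\end{lemma}

\begin{proof}
If $\phi(j,\mathbf z)\ge0$ is invariant under simultaneous relabelling of the index and the entries, then symmetrizing under $\varsigma$ gives
\begin{equation}\label{eq:sym}
 \E\,\phi(0,\mathbf z)=\E\sum_jq_L(j\mid\mathbf z)\,\phi(j,\mathbf z).
\end{equation}
Let $\ell_f=\log(q_L/q_f)(0\mid\cdot)$. By \eqref{eq:sym}, $\E e^{-\ell_f/2}=1-D(f)/2\le e^{-D(f)/2}$. Moreover,
\[
 \ell_{f_*}(\mathbf z)=u_*(z_0)+\log\sum_jq_L(j\mid\mathbf z)e^{-u_*(z_j)},
\]
so Jensen's inequality and \eqref{eq:sym} give $\E\ell_{f_*}\le\E^\lambda u_*+\log\E^\lambda e^{-u_*}\le\eps^2$.

Let $\bar f\in\F_\eta$ be closest to $\tilde f$. Then $|\log q_{\bar f}-\log q_{\tilde f}|\le2\eta\max_jW(z_j)$. Together with the near-optimality of $\tilde f$ and \eqref{eq:hell}, this yields
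\[
 \EE\,\frac1N\sum_i\ell_{\bar f}(\mathbf z_i)\le\eps^2+\frac{19}N,\qquad D(\tilde f)\le2D(\bar f)+\frac{36}N.
\]
Summing over the net, we obtain $\EE\exp\big(\frac N2D(\bar f)-\frac12\sum_i\ell_{\bar f}(\mathbf z_i)\big)\le e^{\Hh_N}$. By Jensen's inequality, $\EE D(\bar f)\le2\Hh_N/N+\eps^2+19/N$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:fit}}
\begin{proof}
We first check the moment condition of Lemma~\ref{lem:mle}. One step of $Q$ increases $\sqrt W$ by at most $\|(\xi,\zeta)\|$, and $\E\|(\xi,\zeta)\|^2=\tr\Sigma+m\le R$. Consider $T$ successive clouds, started from $\lambda$ and with any selection rule. The maximum of $\sqrt W$ over all their points has $L^2$ norm at most
\[
 \sqrt R+T(\sqrt R+\sqrt{NR})\le3T\sqrt{NR}.
\]
By the choice of $\eta$, the condition holds in both applications below.

\textbf{Step 1: The kernel.} Apply Lemma~\ref{lem:mle} with $f_0=0$ and with $\varsigma$ given by \eqref{eq:cloud}. The kernels $K_L$ and $K_{f_1}$ draw clouds in the same way, so data processing gives $\EE h^2(\lambda\otimes K_L,\lambda\otimes K_{f_1})\le C\eps^2$. Lemmas~\ref{lem:cloud} and~\ref{lem:chain} then give $\EE\Delta\le CT\eps^2$.

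\textbf{Step 2: The first potential.} Let $E=\{u(z')-u(z)>1\}$, and let $E'$ be its image under exchange of $z$ and $z'$. The measure $e^{-u(z)}\widehat\Pi(dz,dz')$ is symmetric, so $\widehat\Pi(E')\ge e\,\widehat\Pi(E)$. The measure $\Pi$ is itself symmetric, so $\Pi(E)=\Pi(E')=:p$. The square roots of $\widehat\Pi(E)$ and $\widehat\Pi(E')$ differ from $\sqrt p$ by at most $\sqrt\Delta$. Hence $\sqrt p+\sqrt\Delta\ge\sqrt e(\sqrt p-\sqrt\Delta)$, which gives $p\le17\Delta$. Lemma~\ref{lem:flat} with $\psi=\one_{(1,\infty)}$ yields $\lambda(|u|>1)\le4p+2/N\le70\Delta$.

\textbf{Step 3: The second potential.} Condition on $f_1$, and apply Lemma~\ref{lem:mle} with $k=1$, $f_0=f_1$ and $\varsigma=(e^{-f_1}\nu)\otimes P$. The pair $(z,z')$ has law $\widehat\Pi$, and $\EE D(f_2)\le C\eps^2$. With $\sig(t)=1/(1+e^{-t})$,
\[
 q_L(0\mid z,z')=\sig\big(u(z)-u(z')\big),\qquad q_{f_2}(0\mid z,z')=\sig\big(u(z)-u(z')-v(z)+v(z')\big).
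\]
Let $\phi=\min(1,|v(z)-v(z')|)\,\one_{|u(z)|\le1}\one_{|u(z')|\le1}$. The two probabilities differ by at least $\sig'(3)\,\phi$, so $\E^{\widehat\Pi}\phi\le C\sqrt{D(f_2)}$. By \eqref{eq:hell} and Step~2,
\[
 \E^\Pi\min(1,|v(z)-v(z')|)\le2\E^{\widehat\Pi}\phi+2\Delta+2\lambda(|u|>1)\le C\big(\sqrt{D(f_2)}+\Delta\big).
\]
Lemma~\ref{lem:flat} with $\psi(t)=\min(1,t)$ now gives the bound on $\EE\gamma$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:pass}}
\begin{proof}
Condition on $f_1$ and draw an independent query point $z\sim\lambda$. Let $\clip(t)=\min(1,t_+)$. Since $(1-t)_+\ge1-\clip(t)$ and $t_+\ge\clip(t)$,
\begin{equation}\label{eq:clip}
 1-S(z)\le\sup_{g=f-f_1-c}\Big[\frac1N\sum_i\clip g(X_i)-\frac1N\sum_i\clip g(z_i^{(3)})\Big].
\end{equation}
We cover the functions $\clip g$ by brackets. For $\bar f\in\F_\eta$, the map $c\mapsto\E^\lambda\clip(\bar f-f_1-c)$ decreases continuously from $1$ to $0$. Choose $-\infty=t_0<\dots<t_{15}=\infty$ such that its value at $t_l$ is $1-l/15$. If $\|f-\bar f\|_W\le\eta$ and $t_{l-1}\le c\le t_l$, then $\clip(f-f_1-c)$ lies between
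\[
 g^-=\clip(\bar f-f_1-t_l-\eta W)\qquad\text{and}\qquad g^+=\clip(\bar f-f_1-t_{l-1}+\eta W).
\]
There are $J\le15e^{\Hh_N}$ such brackets, and $\E^\lambda(g^+-g^-)\le1/15+2\eta R\le2/15$.

If $z\notin\Omega$, then $1-S(z)>6/15$. By \eqref{eq:clip}, for some bracket one of the four quantities
\begin{gather*}
 \frac1N\sum_ig^+(X_i)-Pg^+(z),\qquad\E^\lambda g^--\frac1N\sum_ig^-(z_i^{(3)}),\\
 Pg^+(z)-G^Tg^+(z),\qquad G^Tg^+(z)-\E^\lambda g^+
\end{gather*}
exceeds $1/15$. For the first two, Hoeffding's inequality and a union bound give probability at most $2Je^{-2N/225}\le C/N$, because $\Hh_N\le N/225$. The third is at most $h(P(z,\cdot),G^T(z,\cdot))$ for every bracket, so Markov's inequality gives probability at most $225\Delta$. For the fourth, Lemma~\ref{lem:mix} gives probability at most $15(N^{-3}\log(2J))^{1/2}\le C/N$. We average over $f_1$ and use Proposition~\ref{prop:fit}.
\end{proof}

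\subsection*{Proof of Proposition~\ref{prop:witness}}
\begin{proof}
Condition on $f_1$ and put $Y=(g_*)_+$. Since $\E^\lambda(1-e^{-u_*/2})^2=h^2(\lambda,\lambda_{f_*})\le\eps^2$, we have $\lambda(u_*>1)\le7\eps^2$. Hence
\[
 p:=\lambda(Y>0)\le\lambda(u_*>1)+\lambda(u<-1)\le77\Delta.
\]
Suppose that $p\le1/2$. As $\lambda(W>2R)\le1/4$, there is a point at which $g_*\le0$ and $W\le2R$. Evaluating $g_*=f_*-f_1-c$ there shows that $-c\le2BR$. Thus $Y\le BW+2BR$ everywhere, and $\E^\lambda Y^2\le9B^2R^2$. The third batch is independent of $f_1$, and $(\E^\lambda Y)^2\le p\,\E^\lambda Y^2$ by the Cauchy--Schwarz inequality. Therefore
\[
 \EE\Big[\Big(\frac1N\sum_iY(z_i^{(3)})\Big)^2\,\Big|\,f_1\Big]\le(\E^\lambda Y)^2+\frac{\E^\lambda Y^2}N\le9B^2R^2\Big(p+\frac1N\Big).
\]
Markov's inequality gives $\PP(\mathcal E_1^c\mid f_1)\le CB^2R^2\Delta$. If $p>1/2$, this bound is trivial, because $\Delta>1/154$ and $BR\ge1$. Taking expectations and using Proposition~\ref{prop:fit} completes the proof.
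\end{proof}

\end{document}
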